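# Uniqueness and perturbation theory of the matrix equation $X-\sum_{i=1}^{m}A_i^*f_i(X)A_i=Q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_1,\dots,f_m$ be arbitrary positive functions on an open interval $J\subseteq(0,\infty)$. We prove that the equation $X-\sum_{i=1}^mA_i^*f_i(X)A_i=Q$ has at most one Hermitian solution with spectrum in $J$, for every order, all $A_i$ and all $Q>0$, if and only if a Schur multiplier formed from the divided differences of the $f_i$ has norm at most one in some Schatten class with index $2\le r\le\infty$. For $m=1$ this means that $\log f$ is a $1$-Lipschitz function of $\log x$. For general $m$ and $J=(0,\infty)$, the Lipschitz threshold that guarantees uniqueness is of order $1/\log(m+1)$. For every $m$ there is a nondecreasing concave function for which uniqueness always holds with $m$ terms but can fail with $m+1$ terms. For perturbations of $Q$, measured in a congruence invariant Schatten distance of finite index, the best dimension-free bound is determined. For $f_i(x)=x^{p_i}$ with $0<|p_i|<1$, the corresponding worst-case condition number is found in every dimension. In the Frobenius case it is bounded exactly when $\sum p_i^2<1$.

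## 1. Introduction

We study the nonlinear matrix equation
$$X-\sum_{i=1}^{m}A_i^*f_i(X)A_i=Q.\tag{1.1}$$
Its data are complex $n\times n$ matrices $A_1,\dots,A_m$ and a positive definite matrix $Q$. The functions $f_i:J\to(0,\infty)$ are defined on a nonempty open interval $J\subseteq(0,\infty)$, and no monotonicity or continuity is assumed. A *solution* is a Hermitian matrix with spectrum in $J$ that satisfies (1.1). We say that $\mathbf f=(f_1,\dots,f_m)$ has *property* (U) if (1.1) has at most one solution for every $n$ and all data.

Several cases of property (U) are known. Ferrante and Levy [8] treated $X-A^*X^{-1}A=Q$. Duan, Liao and Tang [5] treated $f_i(x)=x^{p_i}$ with $0<|p_i|<1$, and Lim [13] gave a proof by contraction in the Thompson metric. More general nonlinearities have been handled through monotonicity [7, 17], restrictions on the coefficients [18], or nonexpansiveness in the Thompson metric [14, 19]. Lee and Lim [10] used the invariant metrics of all symmetric gauge functions for equations of Stein and Riccati type. Following Jia and Gao [9], J. Li [11] studied local perturbation bounds and condition numbers for $0<p_i<1$ with $m>1$. That paper is the starting point of the present one.

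These works give sufficient conditions for uniqueness. As far as we know, it has not been determined which nonlinearities have property (U), or whether the answer depends on $m$. We answer both questions. Put
$$K_f(x,y)=\frac{f(x)-f(y)}{x-y}\sqrt{\frac{xy}{f(x)f(y)}}\quad(x\neq y),\qquad L(f)=\sup_{x\ne y}\frac{|\log f(x)-\log f(y)|}{|\log x-\log y|}.$$
Let $\kappa_r(\mathbf f)$ be the joint Schur multiplier norm of $K_{f_1},\dots,K_{f_m}$ in the Schatten $r$-norm, defined in (2.2). The main result, Theorem 3.1, is
$$\mathbf f\text{ has property (U)}\iff \kappa_r(\mathbf f)\le1\ \text{ for some } r\in[2,\infty].$$
Thus uniqueness for all data is always explained by contraction in a single Schatten distance. The main work lies in the necessity. Counterexamples to contraction, which may be different for different $r$, have to be combined into one equation with two solutions and with no additional terms.

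Section 2 collects the tools, and Section 3 proves the criterion. Section 4 shows that for $m=1$ property (U) is the scalar condition $L(f)\le 1$, so operator monotonicity plays no role. It also shows that on $(0,\infty)$ each additional term strictly reduces the class of admissible functions. Section 5 gives the optimal dimension-free bound for relative perturbations of $Q$. Section 6 computes the worst-case condition number with respect to $Q$ for the equation of [11] with $0<|p_i|<1$. Section 7 contains examples.

The singular values of $M$ are $s_1(M)\ge s_2(M)\ge\cdots$. The symbol $\|\cdot\|_r$ denotes the Schatten norm of a matrix or the $\ell_r$ norm of a finite list, and $\|\cdot\|=\|\cdot\|_\infty$. The imaginary unit is $\mathbf i$. We write
$$F(X)=f_1(X)\oplus\dots\oplus f_m(X),\qquad A=(A_1^*,\dots,A_m^*)^*\in\mathbb C^{mn\times n},$$
so that (1.1) reads $X=Q+A^*F(X)A$.

## 2. Preliminaries

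**Lemma 2.1** (Pólya [15]). *If a real polynomial $P$ is positive on $[0,\infty)$, then $(1+z)^NP(z)$ has nonnegative coefficients for all large $N$.*

The next lemma is the sharp form of a theorem of Potapov and Sukochev [16].

**Lemma 2.2** [3]. *There is an absolute constant $C_0$ such that*
$$\|\phi(S)W-W\phi(S)\|_r\le C_0\,r\operatorname{Lip}(\phi)\,\|SW-WS\|_r$$
*for all $2\le r<\infty$, all Lipschitz functions $\phi:\mathbb R\to\mathbb R$, all Hermitian matrices $S$ and all matrices $W$ of the same order.*

**Lemma 2.3** [2]. *For $0<|p|<1$ there is a probability measure $\nu_p$ on $\mathbb R$ such that $\sinh(pu)/\sinh u=p\int e^{\mathbf iu\xi}\,d\nu_p(\xi)$.*

For $X,Y>0$ define
$$D(X,Y)=X^{-1/2}(X-Y)Y^{-1/2},\qquad \delta_r(X,Y)=\|D(X,Y)\|_r .$$
This is a matrix form of a relative distance used by R.-C. Li [12]. We have $D(X,Y)=T-(T^*)^{-1}$ with $T=X^{1/2}Y^{-1/2}$. Hence the singular values of $D(X,Y)$ are
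$$|\lambda_j-1|/\sqrt{\lambda_j},\qquad\text{where the }\lambda_j\text{ are the eigenvalues of }X^{-1}Y.\tag{2.1}$$
So $\delta_r$ is congruence invariant. To first order it agrees with the invariant metric $\|(\log\lambda_j)_j\|_r$, which is the Riemannian metric for $r=2$ and the Thompson metric for $r=\infty$.

A *test* is a triple $(x,y,Z)$ with $k\ge1$, $x,y\in J^k$ and $0\neq Z\in\mathbb C^{k\times k}$, such that $Z_{jl}=0$ whenever $x_j=y_l$. With the convention $K_f(x,x)=0$, put
$$\widehat Z=\bigoplus_{i=1}^m\big[K_{f_i}(x_j,y_l)Z_{jl}\big]_{j,l},\qquad \kappa_r=\kappa_r(\mathbf f)=\sup_{\text{tests}}\frac{\|\widehat Z\|_r}{\|Z\|_r}\in[0,\infty]\tag{2.2}$$
for $1\le r\le\infty$. Directly from the definition, using tests with $k=1$ for the lower bounds,
$$\kappa_2^2=\sup_{x\ne y}\sum_{i}K_{f_i}(x,y)^2,\qquad \max_i\sup|K_{f_i}|\le\kappa_r\le m^{1/r}\max_i\kappa_r(f_i).\tag{2.3}$$
The last inequality is an equality when all $f_i$ coincide.

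**Lemma 2.4.** *If $\kappa_r<\infty$, then $\delta_r(F(X),F(Y))\le\kappa_r\,\delta_r(X,Y)$ for all Hermitian $X,Y$ with spectra in $J$.*

*Proof.* Let $X=U\operatorname{diag}(x)U^*$ and $Y=V\operatorname{diag}(y)V^*$ with $U,V$ unitary, and suppose $X\ne Y$. The matrix $Z=U^*D(X,Y)V$ has entries $\frac{x_j-y_l}{\sqrt{x_jy_l}}(U^*V)_{jl}$, so $(x,y,Z)$ is a test. The same computation shows that $U^*D(f_i(X),f_i(Y))V$ has entries $K_{f_i}(x_j,y_l)Z_{jl}$. ∎

The column orthonormal matrices below are of the kind used in [11, Theorem 3.1].

**Lemma 2.5.** *Let $X'=Q+A^*F(X)A$ and $Y'=\widetilde Q+A^*F(Y)A$ with $Q,\widetilde Q>0$. Then*
$$V_X=\begin{pmatrix}Q^{1/2}\\F(X)^{1/2}A\end{pmatrix}X'^{-1/2},\qquad V_Y=\begin{pmatrix}\widetilde Q^{1/2}\\F(Y)^{1/2}A\end{pmatrix}Y'^{-1/2}$$
*have orthonormal columns, and*
$$D(X',Y')=V_X^*\big[D(Q,\widetilde Q)\oplus D(F(X),F(Y))\big]V_Y.\tag{2.4}$$
*If $\widetilde Q=Q$, then*
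$$\delta_r(X',Y')\le\big(1-\lambda_{\min}(X'^{-1}Q)\big)^{1/2}\,\delta_r(F(X),F(Y)).\tag{2.5}$$

*Proof.* The first two assertions follow by multiplication. If $\widetilde Q=Q$, only the lower blocks $C_X,C_Y$ of $V_X,V_Y$ contribute to (2.4). They satisfy $\|C_Y\|\le1$ and $C_X^*C_X=I-X'^{-1/2}QX'^{-1/2}$. ∎

## 3. Uniqueness of the positive definite solution of Eq. (1.1)

**Theorem 3.1.** *The tuple $\mathbf f$ has property* (U) *if and only if $\kappa_r(\mathbf f)\le1$ for some $r\in[2,\infty]$. If this condition fails, there are data for which (1.1) has a continuum of solutions.*

We need some terminology and two lemmas. All lists below are finite and count multiplicities.

If $(x,y,Z)$ is a test with $Z$ invertible, its *profile* is the pair $(a,b)$, where $a$ lists the singular values of $Z$ and $b$ lists the nonzero singular values of $\widehat Z$. Tests can be scaled and added as direct sums. Hence positive multiples and unions of profiles are profiles. Moreover,
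$$\kappa_r=\sup_{\text{profiles}}\|b\|_r/\|a\|_r.\tag{3.1}$$
To see this, take any test and choose $x',y'\in J^k$ with $x'_j\ne y_j$ and $y_j'\ne x_j$. The invertible matrix $\begin{pmatrix}Z&\varepsilon I\\\varepsilon I&0\end{pmatrix}$ forms a test with the points $(x,x')$ and $(y,y')$. Now let $\varepsilon\to0$.

A list $a'$ is *covered* by $b$ if some injection of $a'$ into $b$ sends each entry to a strictly larger one.

**Lemma 3.1.** *Let $(a,b)$ be a profile, and split $a$ into lists $a'$ and $a''$ such that $a'$ is covered by $b$. For all small $t>0$ there are matrices $A$, $Q>0$, $\widetilde Q>0$, and Hermitian matrices $X\ne\widetilde X$ with spectra in $J$, such that*
$$X=Q+A^*F(X)A,\qquad\widetilde X=\widetilde Q+A^*F(\widetilde X)A,\qquad\lim_{t\to0}\frac{\delta_r(Q,\widetilde Q)}{\delta_r(X,\widetilde X)}=\frac{\|a''\|_r}{\|a\|_r}.$$
*If $a''$ is empty, then $\widetilde Q=Q$.*

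*Proof.* Let $(x,y,Z)$ be a test with this profile. Put $G_{jl}=\sqrt{x_jy_l}\,Z_{jl}/(y_l-x_j)$, with $G_{jl}=0$ if $x_j=y_l$. Define
$$X=\operatorname{diag}(x,y),\qquad W=\begin{pmatrix}0&G\\-G^*&0\end{pmatrix},\qquad\widetilde X=e^{tW}Xe^{-tW},$$
$$H=X^{-1/2}(\widetilde X-X)X^{-1/2},\qquad M=F(X)^{-1/2}\big(F(\widetilde X)-F(X)\big)F(X)^{-1/2}.$$
Since $e^{tW}$ is unitary, $f_i(\widetilde X)=e^{tW}f_i(X)e^{-tW}$. So we may expand in $t$ without any regularity of $f_i$. If $Z_i$ is the $i$th summand of $\widehat Z$, then
$$H=t\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}+O(t^2),\qquad M=t\bigoplus_i\begin{pmatrix}0&Z_i\\Z_i^*&0\end{pmatrix}+O(t^2).$$
The eigenvalues of $H/t$ therefore tend to the nonzero numbers $\pm a_j$. Those of $M/t$ tend to the numbers $\pm b_j$ and possibly to zeros.

Write $H=\sum_jh_ju_ju_j^*$ with orthonormal $u_j$. Let $\mathcal I$ be the set of indices corresponding to $\pm a'$. As $a'$ is covered, for small $t$ there are orthonormal eigenvectors $v_j$ of $M$, $j\in\mathcal I$, whose eigenvalues $\mu_j$ satisfy $0<h_j/\mu_j<1$. Set
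$$C=\sum_{j\in\mathcal I}\sqrt{h_j/\mu_j}\;v_ju_j^*,\qquad A=F(X)^{-1/2}CX^{1/2},\qquad Q=X^{1/2}(I-C^*C)X^{1/2},\tag{3.2}$$
$$\widetilde Q=Q+X^{1/2}\Big(\sum_{j\notin\mathcal I}h_ju_ju_j^*\Big)X^{1/2}.$$
Then $\|C\|<1$, so $Q>0$, and $X=Q+A^*F(X)A$. Since $C^*MC=\sum_{j\in\mathcal I}h_ju_ju_j^*$, we also have
$$\widetilde Q+A^*F(\widetilde X)A=X^{1/2}(I+H)X^{1/2}=\widetilde X.$$
The eigenvalues of $Q^{-1}\widetilde Q$ are $1$ for $j\in\mathcal I$ and $1+h_j>0$ for $j\notin\mathcal I$. Thus $\widetilde Q>0$. The eigenvalues of $X^{-1}\widetilde X$ are all the numbers $1+h_j$, and the limit follows from (2.1). ∎

To produce a profile in which all of $a$ is covered, we encode lists by polynomials and apply Pólya's theorem. This device is borrowed from Turgut's work on catalytic majorization [20]. Combining several polynomials, each positive on part of the domain, is an idea found in Einsiedler, Mouat and Tuncel [6].

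**Lemma 3.2.** *Let $P_1,\dots,P_s$ be real polynomials with $\max_\nu P_\nu(z)>0$ for every $z\in[0,1]$. Then there are polynomials $R_\nu$ with nonnegative integer coefficients, not all zero, such that $(1-z)^{-1}\sum_\nu R_\nu(z)P_\nu(z)$ has nonnegative Taylor coefficients at $0$.*

*Proof.* Put $g_\nu=\max(P_\nu,0)$. Then $\sum g_\nu P_\nu>0$ on $[0,1]$. Regard $g_\nu$ as a function of $u=z/(1+z)\in[0,\frac12]$, and extend it to a continuous nonnegative function of $u\in[0,1]$. Its Bernstein polynomial of degree $d$ has the form $B_\nu(z)/(1+z)^d$, where $B_\nu$ has nonnegative coefficients. By uniform convergence, $P=\sum B_\nu P_\nu$ is positive on $[0,1]$ for large $d$. After rational approximation and clearing denominators, we may assume that the $B_\nu$ have nonnegative integer coefficients.

Choose $\varepsilon,\eta>0$ with $P>\varepsilon$ on $[0,1+\eta]$. The polynomial
$$\widetilde P(z)=P(z)-\varepsilon(1-z)z^k$$
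is positive on $[0,1+\eta]$ for every $k$. For large $k$ it is also positive on $[1+\eta,\infty)$, since $\varepsilon\eta z^k>|P(z)|$ there. By Lemma 2.1, $(1+z)^N\widetilde P$ has nonnegative coefficients for some $N$. The identity
$$\frac{(1+z)^NP(z)}{1-z}=\frac{(1+z)^N\widetilde P(z)}{1-z}+\varepsilon z^k(1+z)^N$$
shows that $R_\nu=(1+z)^NB_\nu$ has the required property. ∎

Given $0<q<1$ and a profile $(a,b)$, assign integer *levels* $\alpha_j,\beta_j$ to its entries by
$$q^{\alpha_j+1}<a_j\le q^{\alpha_j},\qquad q^{\beta_j}<b_j\le q^{\beta_j-1}.\tag{3.3}$$
Then $\beta_l\le\alpha_j$ implies $b_l>a_j$. The *Laurent polynomial of the profile* is
$$P(z)=\sum_j z^{\beta_j}-\sum_j z^{\alpha_j}.$$
It is additive under unions. Scaling the profile by $q^\ell$, $\ell\in\mathbb Z$, multiplies it by $z^\ell$.

*Proof of Theorem 3.1.* Suppose that $\kappa_r\le1$, and let $X,Y$ be solutions. By (2.5) and Lemma 2.4, $\delta_r(X,Y)\le\gamma\,\delta_r(X,Y)$ with $\gamma<1$. Hence $X=Y$.

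Conversely, suppose that $\kappa_r>1$ for every $r\in[2,\infty]$. We construct a profile $(a,b)$ with $a$ covered by $b$.

By (2.3), some test with $k=1$ has a profile $((1),b^0)$ with $\|b^0\|_2>1$. If $b^0$ has one entry, this profile will do. So assume that it has at least two entries.

For each profile, $\|b\|_r/\|a\|_r$ is continuous on the compact interval $[2,\infty]$. By (3.1) there are therefore finitely many profiles, and a number $q\in(0,1)$, such that for every $r\in[2,\infty]$ one of them satisfies
$$q^2\|b\|_r>\|a\|_r.\tag{3.4}$$
Add $((1),b^0)$ to this family, and increase $q$ so that $q^2\|b^0\|_2>1$. For $0<r\le2$ we have $(\sum_j (b^0_j)^r)^{1/r}\ge\|b^0\|_2$. So for every $r\in(0,\infty]$ some member of the family satisfies (3.4).

Scale each member by a power of $q$ so that its least level is $0$. Their Laurent polynomials $P_\nu$ are then polynomials. We check the hypothesis of Lemma 3.2.

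- If $0<z<1$, write $z=q^r$. A member satisfying (3.4) has $P_\nu(z)\ge q^r\|b\|_r^r-q^{-r}\|a\|_r^r>0$.
- A member satisfying (3.4) with $r=\infty$ has $\min\beta_j<\min\alpha_j$. Hence $P_\nu(0)>0$.
- The member coming from $((1),b^0)$ has $P_\nu(1)>0$, because $b^0$ has at least two entries.

Let $R_\nu$ be given by Lemma 3.2. For each monomial $cz^\ell$ of $R_\nu$, take $c$ copies of the $\nu$th profile scaled by $q^\ell$. The union $(a,b)$ of all these profiles has polynomial $\sum R_\nu P_\nu$. The conclusion of Lemma 3.2 says that
$$\#\{j:\beta_j\le\ell\}\ge\#\{j:\alpha_j\le\ell\}\qquad\text{for every }\ell.$$
After sorting both lists by increasing level, we have $\beta_j\le\alpha_j$ for every index $j$ of $a$. Thus $a$ is covered by $b$.

Lemma 3.1 now gives two different solutions $X,\widetilde X$ of one equation (1.1). For every orthogonal projection $\Pi$ on $\mathbb C^2$, the matrix $X\otimes\Pi+\widetilde X\otimes(I_2-\Pi)$ solves the equation with data $A_i\otimes I_2$ and $Q\otimes I_2$. These solutions are all different. ∎

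**Remark 3.1.** The matrices $X,\widetilde X$ of Lemma 3.1 show that $\kappa_r$ is the least constant in Lemma 2.4. So (U) holds if and only if, for some $r\in[2,\infty]$, the map $F$ is nonexpansive for $\delta_r$ in every dimension.

With $x=e^{2s}$, $y=e^{2t}$ and $\phi(s)=\frac12\log f(e^{2s})$, we have
$$K_f(x,y)=\frac{\sinh(\phi(s)-\phi(t))}{\sinh(s-t)},\qquad \operatorname{Lip}(\phi)=L(f).\tag{3.5}$$
Hence $\sup|K_f|\le1$ if and only if $L(f)\le1$. In that case $|K_f|\le L(f)$, by the convexity of $\sinh$ on $[0,\infty)$.

**Theorem 3.2.** *Let $J=(0,\infty)$, and let $\mathbf f$ have property* (U).

1. *Eq. (1.1) is solvable for all data if and only if $f_i(x)/x\to0$ as $x\to\infty$ for every $i$.*
2. *Whenever a solution $X$ exists, the iteration $X_{k+1}=Q+A^*F(X_k)A$ converges to it from every $X_0>0$. For any $r$ with $\kappa_r\le1$,*
$$\delta_r(X,X_k)\le\big(1-\lambda_{\min}(X^{-1}Q)\big)^{k/2}\delta_r(X,X_0).$$

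*Proof.* Part 2 follows from Theorem 3.1, Lemma 2.4 and (2.5).

By Theorem 3.1 and (2.3), $L(f_i)\le1$. So $f_i$ is continuous and $f_i(x)/x$ is nonincreasing. If its limit is $c>0$, there is no solution when $A_i=c^{-1/2}I$.

Suppose that all limits are zero, and put $\mu=\lambda_{\min}(Q)$. Then $\max_{[\mu,R]}f_i=o(R)$. For large $R$, the map $X\mapsto Q+A^*F(X)A$ therefore sends $\{\mu I\le X\le RI\}$ into itself. Brouwer's theorem gives a solution. ∎

## 4. Dependence on the number of terms in Eq. (1.1)

**Theorem 4.1.** *For property* (U) *it is necessary that $\max_iL(f_i)\le1$, and sufficient that $\sum_iL(f_i)^2\le1$. In particular, $X-A^*f(X)A=Q$ has at most one solution for all orders and data if and only if $f(x)/x$ is nonincreasing and $xf(x)$ is nondecreasing on $J$.*

*Proof.* Combine Theorem 3.1 with (2.3) and (3.5), using $r=2$ for sufficiency. The two monotonicity conditions together are equivalent to $L(f)\le1$. ∎

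For large $m$, a much weaker bound than $L(f_i)\le m^{-1/2}$ suffices.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that $\mathbf f$ has property* (U) *whenever $\max_iL(f_i)\le c/\log(m+1)$.*

*Proof.* It suffices to find an absolute constant $C_1$ with
$$\kappa_r(f)\le C_1\,r\,L(f)\qquad\text{for } L(f)\le\tfrac12,\quad 2\le r<\infty.\tag{4.1}$$
Indeed, take $c\le\frac12\log 2$ and $r=3\log(m+1)>2$. Then (2.3) and (4.1) give $\kappa_r(\mathbf f)\le3e^{1/3}C_1c$, which is at most $1$ for small $c$.

Extend the function $\phi$ of (3.5) to $\mathbb R$ with the same Lipschitz constant, and put $h(u)=u/\sinh u$. Then
$$K_f=\frac{\phi(s)-\phi(t)}{s-t}\cdot\frac12\int_{-1}^1e^{\vartheta(\phi(s)-\phi(t))}h(s-t)\,d\vartheta .$$
On tests, entrywise multiplication by the first factor has norm at most $C_0rL(f)$. This is Lemma 2.2 with
$$S=\operatorname{diag}(s_1,\dots,s_k,t_1,\dots,t_k),\qquad W=\begin{pmatrix}0&G\\0&0\end{pmatrix},\qquad G_{jl}=\frac{Z_{jl}}{s_j-t_l},$$
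where $G_{jl}=0$ if $s_j=t_l$.

It remains to bound, by an absolute constant, the multiplier norm of $e^{\psi(s)-\psi(t)}h(s-t)$ when $\operatorname{Lip}(\psi)\le\frac12$. Split this kernel into the pieces on which $\lfloor s\rfloor-\lfloor t\rfloor=\ell$, for $\ell\in\mathbb Z$. Put $\gamma=\frac34$ if $\ell\ge0$ and $\gamma=-\frac34$ otherwise. With $h_\gamma(u)=e^{\gamma u}h(u)$ and $\chi(s)=\psi(s)-\gamma s$, the $\ell$th piece is
$$h_\gamma(s-t)\cdot\mathbf 1_{\{\lfloor s\rfloor-\lfloor t\rfloor=\ell\}}\cdot e^{\chi(s)}e^{-\chi(t)}.$$

We estimate the three factors.

- The functions $h_{\pm3/4}$ are Schwartz functions. By Fourier inversion, the first factor is an absolutely convergent integral of the isometric multipliers $e^{\mathbf i\xi s}e^{-\mathbf i\xi t}$. Its norm is bounded by an absolute constant.
- The indicator is the average of $e^{\mathbf i\xi(\lfloor s\rfloor-\lfloor t\rfloor-\ell)}$ over $0\le\xi\le2\pi$, so it is a contraction. It retains blocks that occupy disjoint sets of rows and disjoint sets of columns.
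- On each retained block the third factor acts by left and right multiplication with diagonal matrices. There $|s-t-\ell|<1$, so $\chi(s)-\chi(t)\le\frac12(|\ell|+1)-\frac34(|\ell|-1)$. The product of the norms of the two diagonal matrices is thus at most $e^{(5-|\ell|)/4}$.

Summing over $\ell$ proves (4.1). ∎

The next theorem shows that the order $1/\log(m+1)$ is optimal and that every additional term matters. Its use of triangular truncation at a corner of the function follows Davies [4].

**Theorem 4.3.** *For $0<\lambda\le1$ let $g_\lambda(x)=1-\lambda+\lambda\min\{x,1\}$ on $J=(0,\infty)$, so that $L(g_\lambda)=\lambda$. There are numbers*
$$1=\lambda_1>\lambda_2>\lambda_3>\cdots,\qquad \frac{c}{\log(m+1)}\le\lambda_m\le\frac{\pi}{\log(m+1)},$$
*such that $X-\sum_{i=1}^mA_i^*g_\lambda(X)A_i=Q$ has exactly one positive definite solution for all orders and data if and only if $\lambda\le\lambda_m$.*

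*Proof.* The function $r\mapsto\kappa_r(g_\lambda)$ is a supremum of continuous functions, hence lower semicontinuous. So the minimum
$$\rho_m(\lambda)=\min_{2\le r\le\infty}m^{1/r}\kappa_r(g_\lambda)$$
is attained. Taking $r=2$ gives $\rho_m(\lambda)\le\sqrt m\,\lambda$. By Theorems 3.1 and 3.2, unique solvability for all data is equivalent to $\rho_m(\lambda)\le1$. This settles the case $m=1$.

We next bound $\kappa_r(g_\lambda)$ from below. For $1\le j,l\le k$ take
$$x_j=1-\varepsilon^{2(k-j)+1},\qquad y_l=1+\varepsilon^{2(k-l)+2},\qquad Z_{jl}=\frac1{j-l+1/2}.$$
As $\varepsilon\to0$, $K_{g_\lambda}(x_j,y_l)$ tends to $\lambda$ if $j\ge l$, and to $0$ otherwise. The Toeplitz matrix $Z$ has the symbol $\mathbf i\pi e^{-\mathbf i\xi/2}$, $0<\xi<2\pi$. Hence $\|Z\|_r\le\pi k^{1/r}$. Testing on the constant vector shows that the lower triangular part of $Z$ has spectral norm at least
$$\sum_{j=0}^{k-1}\frac{1-j/k}{j+1/2}\ge\sum_{j=0}^{k-1}\frac1{j+1/2}-1\ge\sum_{j=1}^k\frac1j\ge\log(k+1).$$
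The case $k=1$ also gives $\kappa_r(g_\lambda)\ge\lambda$. Therefore
$$\kappa_r(g_\lambda)\ge\lambda\tau_r,\qquad\tau_r=\max\Big\{1,\ \sup_k\frac{\log(k+1)}{\pi k^{1/r}}\Big\}.\tag{4.2}$$
Here $\tau_r\to\infty$ as $r\to\infty$, and $\tau_\infty=\infty$. It follows that $\inf_{r}2^{1/r}\tau_r>1$. So $\rho_m(\lambda)>1$ when $m\ge2$ and $\lambda$ is close to $1$.

For $\lambda<\lambda'<1$ we have $K_{g_{\lambda'}}(x,y)=v(x)K_{g_\lambda}(x,y)v(y)$, where
$$\frac{\lambda'}{\lambda}\le v(x)^2=\frac{\lambda'g_\lambda(x)}{\lambda g_{\lambda'}(x)}\le\frac{\lambda'(1-\lambda)}{\lambda(1-\lambda')}.$$
The ratio $\rho_m(\lambda')/\rho_m(\lambda)$ lies between the same two bounds. Thus $\rho_m$ is continuous and strictly increasing on $(0,1)$. For $m\ge2$ there is a unique $\lambda_m\in(0,1)$ with $\rho_m(\lambda_m)=1$, and this is the required threshold.

Since $\kappa_\infty(g_\lambda)=\infty$, the minimum defining $\rho_{m+1}(\lambda)$ is attained at a finite $r$. Hence $\rho_m(\lambda)<\rho_{m+1}(\lambda)$, and so $\lambda_{m+1}<\lambda_m$. Taking $k=m$ in (4.2) gives $\rho_m(\lambda)\ge\lambda\log(m+1)/\pi$, which proves the upper bound for $\lambda_m$. The lower bound is Theorem 4.2. ∎

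**Remark 4.1.** The intermediate values of $r$ in Theorem 3.1 cannot be omitted. Take $m$ large and $m^{-1/2}<\lambda\le\lambda_m$. The tuple $(g_\lambda,\dots,g_\lambda)$ has property (U), although $\kappa_2>1$ and $\kappa_\infty=\infty$.

**Remark 4.2.** The tuple $(f,\dots,f)$ has property (U) for *every* $m$ if and only if $\kappa_\infty(f)\le1$. By Remark 3.1 and (2.1), this means that $f$ is nonexpansive for the Thompson metric in every dimension. For necessity, suppose that a test of order $k$ for $f$ satisfies $\|\widehat Z\|>\|Z\|$. Then $k^{1/r}\|\widehat Z\|_r>\|Z\|_r$ for all $r$, so (U) fails with $m=k$.

## 5. Perturbation bounds of Eq. (1.1)

Let $X$ be a solution of (1.1), and let $\widetilde X$ be a solution of
$$\widetilde X-\sum_{i=1}^mA_i^*f_i(\widetilde X)A_i=\widetilde Q,\qquad\widetilde Q>0.\tag{5.1}$$
The difference $\widetilde Q-Q$ need not be small.

**Theorem 5.1.** *Let $1\le r<\infty$. If $\kappa_r<1$, then*
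$$\delta_r(X,\widetilde X)\le(1-\kappa_r^r)^{-1/r}\,\delta_r(Q,\widetilde Q),$$
*and no smaller constant is valid for all orders and data. If $\kappa_r\ge1$, no finite constant is valid for all orders and data.*

*Proof.* If $\kappa_r<1$, then (2.4) and Lemma 2.4 give
$$\delta_r(X,\widetilde X)^r\le\delta_r(Q,\widetilde Q)^r+\kappa_r^r\,\delta_r(X,\widetilde X)^r.$$
This is the stated bound. If $\kappa_r=0$, it is attained with $A=0$.

Now let $0<\sigma<\min\{\kappa_r,1\}$. Choose a profile with $\|b\|_r>\sigma\|a\|_r$. Choose $q<1$ such that $z=q^r$ is rational and $q^2\|b\|_r>\sigma\|a\|_r$. The levels (3.3) then satisfy
$$b_*:=\sum_jz^{\beta_j}>\sigma^ra_*,\qquad a_*:=\sum_jz^{\alpha_j}.$$
Let $d$ bound the absolute values of all levels, and let $N>2d$. Choose a positive integer $T$ such that $Tz^{-\ell}$ is an integer for $0\le\ell\le N$. Let $(a^N,b^N)$ be the union, over $0\le\ell\le N$, of $Tz^{-\ell}$ copies of $q^\ell(a,b)$. Then
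$$\|a^N\|_r^r=(N+1)T\|a\|_r^r\le(N+1)Ta_*.$$

For $d\le\ell\le N-d$, the lists $a^N$ and $b^N$ have exactly $Tz^{-\ell}a_*$ and $Tz^{-\ell}b_*$ entries of level $\ell$. Matching within this level covers at least $\sigma^rTz^{-\ell}a_*$ entries of $a^N$. Each of them has $r$th power greater than $z^{\ell+1}$. The list $a''$ of uncovered entries therefore satisfies
$$\frac{\|a''\|_r^r}{\|a^N\|_r^r}\le1-\frac{N-2d+1}{N+1}\,z\sigma^r.$$
Apply Lemma 3.1, and then let $N\to\infty$, $z\to1$ and $\sigma\to\min\{\kappa_r,1\}$. The infimum of $\delta_r(Q,\widetilde Q)^r/\delta_r(X,\widetilde X)^r$ is thus at most $1-\min\{\kappa_r,1\}^r$. This proves both remaining assertions. ∎

**Remark 5.1.** Suppose that $A$ is also replaced in (5.1) by $\widetilde A=A+\Delta A$. Then
$$X-\widetilde X=Q-\widetilde Q+A^*\big(F(X)-F(\widetilde X)\big)\widetilde A-A^*F(X)\Delta A-\Delta A^*F(\widetilde X)\widetilde A.$$
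The matrices $F(X)^{1/2}AX^{-1/2}$ and $Q^{1/2}X^{-1/2}$, and their perturbed counterparts, are contractions. For $\kappa_r<1$ we obtain
$$(1-\kappa_r)\,\delta_r(X,\widetilde X)\le\delta_r(Q,\widetilde Q)+\|F(X)^{1/2}\Delta A\,\widetilde X^{-1/2}\|_r+\|F(\widetilde X)^{1/2}\Delta A\,X^{-1/2}\|_r.$$
No optimality is claimed for this estimate.

## 6. Condition number

In this section $J=(0,\infty)$ and $f_i(x)=x^{p_i}$ with $0<|p_i|<1$. Eq. (1.1) then has exactly one solution [5]. Its condition number with respect to $Q$ is
$$c_r(A,Q)=\limsup_{\widetilde Q\to Q}\frac{\delta_r(X,\widetilde X)}{\delta_r(Q,\widetilde Q)}.$$
Unlike the condition number in [11], it uses relative distances rather than unweighted norms.

For a word $w=i_1\cdots i_l$ in the letters $1,\dots,m$, put $p_w=|p_{i_1}\cdots p_{i_l}|$. The empty word has $p_\varnothing=1$. Let $\omega_1\ge\omega_2\ge\cdots$ list the numbers $p_w$ with multiplicity.

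**Theorem 6.1.** *Let $1\le r<\infty$ and $\Gamma_{r,n}=(\omega_1^r+\dots+\omega_n^r)^{1/r}$. For all data of order $n$ and all $\widetilde Q>0$,*
$$\delta_r(X,\widetilde X)\le\Gamma_{r,n}\,\delta_r(Q,\widetilde Q).\tag{6.1}$$
*The supremum of $c_r(A,Q)$ over all data of order $n$ equals $\Gamma_{r,n}$. It is bounded in $n$ if and only if $\sum_i|p_i|^r<1$, and then it increases to $(1-\sum_i|p_i|^r)^{-1/r}$.*

*If $m\ge2$ and $\theta$ is defined by $\sum_i|p_i|^\theta=1$, then, as $n\to\infty$,*
$$\Gamma_{r,n}\asymp(\log n)^{1/r}\quad(r=\theta),\qquad\Gamma_{r,n}\asymp n^{1/r-1/\theta}\quad(r<\theta),$$
*with constants depending on $r$ and the $p_i$.*

*Proof.* Put $D=D(X,\widetilde X)$ and $E=D(Q,\widetilde Q)$. We may assume $E\ne0$. For $\tau>0$ define
$$\Psi(M)=\sum_j(s_j(M)-\tau)_+=\max_{l\ge0}\Big(\sum_{j\le l}s_j(M)-l\tau\Big).$$
This function is convex, unitarily invariant and additive over direct sums. It does not increase when $M$ is multiplied by contractions. By (3.5), Lemma 2.3 and the computation in Lemma 2.4,
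$$D(X^{p},\widetilde X^{p})=p\int X^{\mathbf i\xi/2}\,D\,\widetilde X^{-\mathbf i\xi/2}\,d\nu_p(\xi).$$
Hence (2.4) gives, for every word $w$,
$$\Psi(p_wD)\le\Psi(p_wE)+\sum_{i=1}^m\Psi(p_{wi}D).$$
For all sufficiently long words $\Psi(p_wD)=0$. Iteration therefore yields $\Psi(D)\le\sum_w\Psi(p_wE)$.

Let $\zeta_1\ge\zeta_2\ge\cdots$ list the nonzero products $\omega_ks_j(E)$. For $l\le n$, the choice $\tau=\zeta_l$ gives
$$\sum_{j\le l}s_j(D)\le l\tau+\Psi(D)\le\sum_{j\le l}\zeta_j.$$
This weak majorization implies $\|D\|_r^r\le\sum_{j\le n}\zeta_j^r$; see [1, Chapter II]. The $n$ largest products can be chosen with $k\le n$. So the last sum is at most $\Gamma_{r,n}^r\|E\|_r^r$, which proves (6.1).

For sharpness, let $\mathcal W$ be a set of $n$ words with weights $\omega_1,\dots,\omega_n$. It contains $\varnothing$ and is closed under deletion of the last letter. Index the standard basis of $\mathbb C^n$ by $\mathcal W$. For $0<\eta<1$ set
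$$A_i=\sqrt{1-\eta}\sum_{w:\ wi\in\mathcal W}e_we_{wi}^*,\qquad Q=\eta I+(1-\eta)e_\varnothing e_\varnothing^*,\qquad\widetilde Q=Q+te_\varnothing e_\varnothing^*.$$
Then $X=I$. The matrix $\widetilde X$ is diagonal, with
$$\tilde x_\varnothing=1+t,\qquad \tilde x_{wi}=\eta+(1-\eta)\tilde x_w^{\,p_i}.$$
By induction on the length $|w|$, we get $|\tilde x_w-1|=t(1-\eta)^{|w|}p_w+O(t^2)$ as $t\downarrow0$. Therefore
$$c_r(A,Q)^r\ge\sum_{w\in\mathcal W}(1-\eta)^{r|w|}p_w^r,$$
and the right side tends to $\Gamma_{r,n}^r$ as $\eta\to0$.

The assertion on boundedness follows from $\sum_wp_w^r=\sum_{l\ge0}(\sum_i|p_i|^r)^l$.

Finally, let $m\ge2$ and $0<t<1$. The $N(t)$ words with $p_w>t$ are the internal vertices of a full $m$-ary tree with $(m-1)N(t)+1$ leaves. The weights of the leaves lie in $(t\min_i|p_i|,\,t]$, and their $\theta$th powers sum to $1$. Hence $N(t)\asymp t^{-\theta}$ and $\omega_k\asymp k^{-1/\theta}$. Summation gives the stated growth rates. ∎

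## 7. Examples

**Example 7.1.** The function $f(x)=\exp(\sin\log x)$ is bounded and has $L(f)=1$, but is not monotone. By Theorems 4.1 and 3.2, the equation $X-A^*f(X)A=Q$ has exactly one positive definite solution for every $A$ and $Q>0$. The basic iteration converges to it from every positive definite starting matrix.

**Example 7.2.** The same conclusions hold for $f(x)=\min\{x,1\}$. With two terms, however, uniqueness fails at order $4$. Take
$$X_0=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad Y_0=\begin{pmatrix}1/4&0\\0&2\end{pmatrix}.$$
Then $f(X_0)=X_0$ and $f(Y_0)=\operatorname{diag}(1/4,1)$. The eigenvalues of $Y_0^{-1}X_0$ are $\sigma^{\pm1}$, and the larger eigenvalue of $f(Y_0)^{-1}f(X_0)$ is $\sigma'$, where
$$\sigma=\frac{27+\sqrt{473}}{16}<3.05,\qquad\sigma'=\frac{15+\sqrt{97}}8>3.10.$$
Put $X=X_0\oplus Y_0$, $\widetilde X=Y_0\oplus X_0$ and $F=f\oplus f$. Define $H$ and $M$ as in Lemma 3.1. The eigenvalues of $H$ are $\sigma^{\pm1}-1$, each twice. Among those of $M$ are $(\sigma')^{\pm1}-1$, each twice. Formula (3.2) thus gives $A_1,A_2\in\mathbb C^{4\times4}$ and $Q>0$ for which both $X$ and $\widetilde X$ are solutions.

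**Example 7.3.** Let $p>1$. For every $A$ and $Q>0$, the equation $X-A^*X^pA=Q$ has at most one positive definite solution with
$$\|X\|<\frac p{p-1}\lambda_{\min}(Q).$$
Indeed, given two such solutions, choose $0<\mu<\lambda_{\min}(Q)$ so that both have norm less than $p\mu/(p-1)$. Subtracting $\mu I$ from each gives solutions of (1.1) with right side $Q-\mu I$ and $f(x)=(x+\mu)^p$ on $J=(0,\mu/(p-1))$. Here $L(f)\le1$, so Theorem 4.1 applies.

The constant cannot be increased. The scalar equation $x=1+ax^p$ has a double root at $p/(p-1)$ for one value of $a$, and two nearby roots for slightly smaller $a$.

**Example 7.4.** For the exponents $(p_1,p_2)=(\frac12,\frac13)$ used in [11], Theorem 6.1 gives the optimal dimension-free bound
$$\delta_2(X,\widetilde X)\le\frac6{\sqrt{23}}\,\delta_2(Q,\widetilde Q).$$
If all $p_i=\frac12$, the worst-case value of $c_2$ is bounded in $n$ for $m\le3$. It grows like $\sqrt{\log n}$ for $m=4$, and like $n^{1/2-1/\log_2m}$ for $m\ge5$.
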